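# Power Allocation Is Nearly Optimal among All Measurement Matrices for Bernoulli–Gaussian and Self-Decomposable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares Gaussian matrices with unequal column powers against the best of all measurement matrices, for signals with independent components observed in white Gaussian noise. First, let the components be Bernoulli–Gaussian, with arbitrary nonzero probabilities and variances. Take any matrix whose number of rows $m$ exceeds a polylogarithmic function of the inverse probabilities and the signal-to-noise ratios. We show that a Gaussian matrix with $(1+\eta)m$ rows, and no more power in any column, has at most $C_\eta$ times its minimum mean squared error. With $C_\eta m$ rows the factor is $1+\eta$. The constant depends only on $\eta$. Second, let the components be self-decomposable with finite variance. In the limit of long blocks of identically distributed components, approximate message passing with $\kappa>1$ times as many rows and no more power comes within the factor $\sqrt\kappa/(\sqrt\kappa-1)$ of any matrix and decoder. This is within a factor of two of the best possible constant. Some condition on the prior is necessary: for certain lattice priors, every power allocation loses an arbitrarily large factor.

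## I. Introduction

In compressed sensing, an unknown vector $x\in\mathbb R^n$ is estimated from
$$y=Ax+w,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $w$ is white Gaussian noise. The components of $x$ often have different priors. Wavelet coefficients, for instance, become sparser and smaller at finer scales. Zhao and Dai [1] proposed to exploit this by giving unequal powers to the columns of a Gaussian matrix. Through a heuristic state evolution, they found the allocation that minimizes the worst-case mean squared error (MSE) of approximate message passing (AMP) with soft thresholding [2].

Here we ask how good this design is. An allocation has $n$ parameters, whereas a matrix has $mn$. A general matrix may be sparse, block diagonal, spatially coupled, or numerically fitted to the prior as in [3], [4]. It could conceivably save many measurements or reduce the error by a large factor, particularly when the priors are very unequal.

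Earlier comparisons with all matrices leave this question open. For a fixed i.i.d. prior, Wu and Verdú [5] showed that Gaussian matrices attain the optimal threshold for bounded noise sensitivity, and spatial coupling attains it efficiently [6]. These results do not give a comparison of errors that is uniform in the prior. Candès and Davenport [7] and Price and Woodruff [8] determined worst-case orders over sparse and nearly sparse vectors. The closest work is that of Jalal, Karmalkar, Dimakis and Price [9], who showed that i.i.d. Gaussian matrices are nearly optimal for general priors. Their comparison loses a factor logarithmic in the signal-to-noise ratio (SNR) in the number of rows, and it does not allocate power.

Our technique extracts a power allocation from an arbitrary matrix. For sparse priors, we raise the noise level and record when each component stops being detectable. For self-decomposable priors, we prove that the error in estimating the noiseless measurements can only grow when rows are added. Several ingredients are borrowed:

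- the effective SNR of multiuser detection [10];
- the multiple-access view of sparse recovery [11] and the layered powers of sparse superposition codes [12];
- prior-mass bounds for tempered posteriors [13], [14];
- the relation between information and estimation error [15];
- lattice interference alignment [16].

The main contribution is a comparison with all matrices whose constants do not depend on the parameters of the priors, the dimension or the SNR. All results assume independent components.

1. For Bernoulli–Gaussian priors and at least polylogarithmically many rows, power allocation matches any matrix with a factor $1+\eta$ in rows and $C_\eta$ in MSE, or the other way round (Theorem 5). The decoder is the posterior mean, and no efficient implementation is claimed.
2. For self-decomposable priors of finite variance, in the block asymptotics of [1], AMP with power allocation matches any matrix with a factor $\kappa$ in rows and $\sqrt\kappa/(\sqrt\kappa-1)$ in MSE (Theorem 6).
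3. No comparison with universal constants holds for all priors (Theorem 8).

## II. Problem Formulation and Preliminaries

The components $x_i$ are independent and have finite variance. The noise variance is normalized to one, and logarithms are natural. Column $A_i$ has power $P_i=\|A_i\|^2$. Write
$$D_i(A)=\mathbb E\,(x_i-\mathbb E[x_i\mid y])^2,\qquad D(A)=\sum_iD_i(A).$$
A *Gaussian design with $m'$ rows* is a matrix $G\Theta$, where $G\in\mathbb R^{m'\times n}$ has i.i.d. $\mathcal N(0,1/m')$ entries and $\Theta=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. As in [1], the power of column $i$ is $\sigma_i^2$. The decoder knows $G$ and $\Theta$. The error $D_i(G\Theta)$ is averaged over $G$, and over $\Theta$ if it is random. We compare
$$D^*(m,P)=\inf_{A\in\mathbb R^{m\times n},\ \sum_iP_i\le P}D(A),\qquad D^G(m',P)=\inf_{\sum_i\sigma_i^2\le P}D(G\Theta).$$

Two classes of priors are considered. The signal is *Bernoulli–Gaussian* if $x_i=B_i\sqrt{v_i}\,g_i$, where $B_i\sim\operatorname{Bernoulli}(\epsilon_i)$ and $g_i\sim\mathcal N(0,1)$ are independent, $\epsilon_i\in(0,1]$ and $v_i>0$. In this case set
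$$L_i=\log(e/\epsilon_i),\qquad \lambda=\max_i\{L_i+\log(1+v_iP_i)\}.\tag{2}$$
The entropy of $B_i$ is at most $\epsilon_iL_i$.

The signal is *self-decomposable* if, for every $c\in(0,1)$, each $x_i$ has the law of $cx_i'+r_i$, where $x_i'$ is a copy of $x_i$ and $r_i$ is independent of $x_i'$. Examples are the Gaussian, Laplace, logistic, gamma, variance-gamma, Student, Pareto and log-normal laws [17]. A gamma or variance-gamma variable with a small shape parameter is close to zero with high probability, so this class contains very compressible signals.

### A. Background on scalar channels and AMP

Let $M_i(s)$ be the minimum MSE for estimating $x_i$ from $\sqrt s\,x_i+z$ with $z\sim\mathcal N(0,1)$. Let $I_i(s)$ be the mutual information of this channel. The function $M_i$ is continuous and nonincreasing. Revealing all other components gives
$$D_i(A)\ge M_i(P_i).\tag{3}$$
For any matrix $F$ and $y_s=\sqrt s\,Fx+w$, it is shown in [15] that
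$$\frac{d}{ds}I(x;y_s)=\frac12\,\mathbb E\|F(x-\mathbb E[x\mid y_s])\|^2.\tag{4}$$
In particular $I_i'=M_i/2$, and so $sM_i(s)\le2I_i(s)$.

For a Bernoulli–Gaussian component and $0<\alpha\le1$,
$$M_i(s)\ge\frac{\epsilon_iv_i}{1+sv_i},\qquad M_i(\alpha s)\le\alpha^{-3/2}M_i(s).\tag{5}$$
The first bound follows by revealing $B_i$. For the second, the law of $\sqrt\alpha\,x_i$ is at most $\alpha^{-1/2}$ times the law of $x_i$. The estimator that is optimal for $x_i$ at SNR $s$ therefore estimates $\sqrt\alpha\,x_i$ with error at most $\alpha^{-1/2}M_i(s)$.

Statements about AMP refer to the block model of [1]. The signal has $n$ blocks, and block $i$ consists of $N$ independent copies of $x_i$. Applying $A$ to each of the $N$ copies of $x$ uses $mN$ rows and gives error $D_i(A)$ in block $i$. We use instead one Gaussian design with $m'=\lceil\kappa mN\rceil$ rows and power $\sigma_i^2$ throughout block $i$. Blocks of zero power are estimated by their means. On the others, AMP starts from $x^0=0$, $r^0=y$ and iterates
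$$x^{t+1}=f_t(x^t+\Theta^{-1}G^Tr^t),\qquad r^{t+1}=y-G\Theta x^{t+1}+b_tr^t.$$
Here $f_t$ applies a Lipschitz function $f_{t,i}$ to each entry of block $i$, and $m'b_t$ is the divergence of $f_t$ at its argument.

We use the state evolution theorem [18], in the form that allows different functions in different blocks [19]. For fixed $t$ and $N\to\infty$, the empirical MSE of $x^{t+1}$ in block $i$ converges in probability to $a_{t,i}$, where
$$a_{t,i}=\mathbb E\big(f_{t,i}(x_i+\tau_tz/\sigma_i)-x_i\big)^2,\qquad \tau_{t+1}^2=1+\frac1{\kappa m}\sum_i\sigma_i^2a_{t,i},\tag{6}$$
and $\tau_0^2=1+(\kappa m)^{-1}\sum_i\sigma_i^2\,\mathbb Ex_i^2$. We say that *AMP attains the errors $(a_i)$* if, for every $\xi>0$, some finite sequence of Lipschitz functions gives $a_{t,i}\le a_i+\xi$ for all $i$.

## III. Gaussian Matrices with a Given Power Allocation

This section gives two conditions under which a Gaussian design performs nearly as well as $n$ separate scalar channels.

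For a Bernoulli–Gaussian signal, an *allocation* consists of a fixed set $\mathcal O\subseteq[n]$ and independent random powers $s_i\ge0$, independent of $x$, that vanish outside $\mathcal O$. Put $\gamma_i=v_is_i$. The allocation is *$(d,b)$-admissible* if $\sum_{i\in\mathcal O}\epsilon_i\le d$ and, for all $t\ge1$,
$$\sum_{i\in\mathcal O}\epsilon_i\Big[L_i\,\mathbb P(\gamma_i\le L_it)+\tfrac12\,\mathbb E\log\min(t,1+\gamma_i)\Big]\le d\big(\tfrac12\log t+b\big).\tag{7}$$
The left side measures the information about locations and amplitudes that lies below the noise level $t$. The right side is roughly what $d$ measurements can carry below that level.

**Proposition 1.** *For $\eta\in(0,1]$ and $b\ge0$ there is $C=C(\eta,b)$ with the following property. Let $x$ be Bernoulli–Gaussian, and let a $(d,b)$-admissible allocation satisfy $s_i\le P_i$ for some numbers $P_i$. Suppose that $d\ge C\lambda^2$, with $\lambda$ as in (2), and that $m'\ge(1+3\eta)d$. Then the Gaussian design with $\sigma_i^2=s_i$ satisfies*
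$$D_i(G\Theta)\le(1+\eta)(1+Cd/m')^2\,\mathbb EM_i(s_i)\qquad\text{for all }i.$$

**Proposition 2.** *Let the priors be arbitrary with finite variance. Let $T>1$, $\kappa>0$ and $s_1,\dots,s_n\ge0$ satisfy*
$$\sum_i\alpha s_iM_i(\alpha s_i)\le(1-1/T)\,\kappa m\qquad\text{for all }\alpha\in(0,1].$$
*Then, in the block model with $\sigma_i^2=Ts_i$, AMP attains the errors $(M_i(s_i))$.*

### A. Derivations

*Proof of Proposition 1.* The constants $c,C>0$ depend only on $\eta$ and $b$. Let $V=\Theta x$, so that $V_i=B_i\sqrt{\gamma_i}\,g_i$, and let $\nu=\prod_i\nu_i$ be the law of $V$ given $\Theta$. For an integer $\ell\ge0$, let $\mathcal B_\ell$ be the closed ball of radius $e^\ell\sqrt{2d}$ around $V$.

**Step 1: prior mass of balls.** We claim that, with probability at least $1-Ce^{-cd/\lambda}$,
$$\nu(\mathcal B_\ell)\le\nu(\mathcal B_0)\,e^{(1+\eta)d\ell+Cd}\qquad\text{for all }\ell\ge0.\tag{8}$$

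Let $S=\{i\in\mathcal O:B_i=1\}$. By Chernoff's bound, $|S|\le(1+\eta/3)d$ except with probability $e^{-cd}$. Assume this, and put $t=e^{2\ell}$. Then
$$\nu(\mathcal B_\ell)\le e^d\prod_{i\in\mathcal O}u_i,\qquad \nu(\mathcal B_0)\ge\prod_{i\in\mathcal O}p_i,$$
where $u_i=\int e^{-(V_i-v)^2/(2t)}\,d\nu_i(v)$, $p_i=1-\epsilon_i$ for $i\notin S$, and $p_i=\nu_i([V_i-1,V_i+1])$ for $i\in S$.

For $i\notin S$ we use $u_i\le1$. For $i\in S$, put $\omega_i=\sqrt{t/(t+\gamma_i)}$. Then
$$p_i\ge c\,\epsilon_i(1+\gamma_i)^{-1/2}e^{-g_i^2},\qquad u_i\le e^{-\gamma_ig_i^2/(2t)}+\epsilon_i\omega_i.$$
Split the last exponential into two equal factors. One is at most
$$\big(1+\gamma_ig_i^2/(2t)\big)^{-1/2}\le\omega_i\max(1,\sqrt2/|g_i|).$$
The other is at most $\epsilon_i$ if $\gamma_ig_i^2>4L_it$, and is always at most $\epsilon_ie^{L_i}$. Also $\omega_i^2(1+\gamma_i)\le\min(t,1+\gamma_i)$. Hence $\log(u_i/p_i)\le\zeta_i+W_i(\ell)$, where
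$$W_i(\ell)=B_i\Big[L_i\mathbf 1\{\gamma_ig_i^2\le4L_it\}+\tfrac12\log\min(t,1+\gamma_i)\Big],$$
$$\zeta_i=\begin{cases}C+g_i^2+\log^+(1/|g_i|)&\text{if }B_i=1,\\-\log(1-\epsilon_i)&\text{if }B_i=0.\end{cases}$$

We have $\mathbb Ee^{\zeta_i/4}\le(1-\epsilon_i)^{3/4}+C\epsilon_i\le e^{C\epsilon_i}$. So $\sum_{\mathcal O}\zeta_i\le Cd$ except with probability $e^{-d}$.

Apply (7) with $t\max(1,4/g^2)$ in place of $t$, and average over $g\sim\mathcal N(0,1)$. This gives $\sum_{\mathcal O}\mathbb EW_i(\ell)\le d(\ell+C)$. There are two ranges of $\ell$.

- If $\ell\le3\lambda/\eta$, the $W_i(\ell)$ are independent and lie in $[0,4\lambda/\eta]$. Their sum exceeds $(1+\eta)d(\ell+C)$ with probability at most $e^{-cd(\ell+1)/\lambda}$. These probabilities add up to at most $Ce^{-cd/\lambda}$.
- If $\ell>3\lambda/\eta$, the sum is at most $|S|(\lambda+\ell)\le(1+\eta/3)^2d\ell\le(1+\eta)d\ell$.

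This proves (8).

**Step 2: a coarse estimate from $m'-1$ rows.** Let $G'$ consist of $m'-1$ rows of $G$, and let $y'=G'V+w'$. Draw $\hat V$ from the measure proportional to $Z(v)\,d\nu(v)$, where
$$Z(v)=\exp\big(\tfrac14\|w'\|^2-\tfrac14\|y'-G'v\|^2\big).$$
The first term cancels on normalization, so $\hat V$ is a randomized estimator.

Condition on $\Theta$ and on a vector $V$ satisfying (8). Write $\Delta=V-v$ and $d'=(1+2\eta)d\le m'-1$. Integrating over $w'$ and then over $G'$ gives
$$\mathbb EZ(v)=\Big(1+\frac{\|\Delta\|^2}{4m'}\Big)^{-(m'-1)/2}\le\Big(1+\frac{\|\Delta\|^2}{8d'}\Big)^{-d'/2}.$$
The inequality uses $m'\le2(m'-1)$ and the fact that $(1+a/k)^k$ increases in $k$. Outside $\mathcal B_{\ell-1}$, the right side is at most $e^{-d'\ell+Cd}$. Therefore (8) gives
$$\mathbb E\int_{\mathcal B_{\ell_0}^c}Z\,d\nu\le\nu(\mathcal B_0)\sum_{\ell>\ell_0}e^{-\eta d\ell+Cd}\le\nu(\mathcal B_0)\,e^{-5d}$$
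for a large constant $\ell_0$.

For $v\in\mathcal B_0$, the same integration gives
$$\mathbb EZ(v)^{-1/2}=\Big(1-\frac{5\|\Delta\|^2}{16m'}\Big)^{-(m'-1)/2}\le e^d.$$
By Jensen's and Markov's inequalities, $\int_{\mathcal B_0}Z\,d\nu\ge\nu(\mathcal B_0)e^{-4d}$ except with probability $e^{-d}$. Combining these bounds and removing the conditioning,
$$\mathbb P\big(\|\hat V-V\|^2>C_1d\big)\le Ce^{-cd/\lambda},\qquad C_1=2e^{2\ell_0}.\tag{9}$$

**Step 3: one component.** The proposition is trivial for $i\notin\mathcal O$, so fix $i\in\mathcal O$. Rotate the observations so that column $i$ of $G$ becomes $(\chi,0,\dots,0)^T$, where $\chi=\|G_i\|$. The other columns and the noise keep their laws and remain independent of $\chi$.

The last $m'-1$ rows now measure only $V^{(i)}$, the vector $V$ with entry $i$ deleted. Deleting an entry preserves admissibility, so these rows give an estimate $\hat V^{(i)}$ that satisfies (9). Subtracting its contribution from the first observation leaves
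$$\chi\sqrt{s_i}\,x_i+\tau z,\qquad \tau^2=1+\|\hat V^{(i)}-V^{(i)}\|^2/m',$$
where $z\sim\mathcal N(0,1)$ and the variables $z,\tau,\chi,s_i,x_i$ are independent.

Put $T=1+C_1d/m'$. Apply the posterior mean for noise variance $T$, and clip it to $[-\sqrt{dv_i},\sqrt{dv_i}]$. The error has three parts.

- When $\tau^2\le T$, the density of $\tau z$ is at most $\sqrt T$ times the $\mathcal N(0,T)$ density. The error before clipping is then at most $\sqrt T\,M_i(s_i\chi^2/T)$.
- Clipping adds at most $4\,\mathbb E[x_i^2;\,x_i^2>dv_i]\le Cv_ie^{-d/4}$.
- By (9), the event $\tau^2>T$ contributes at most $Cdv_ie^{-cd/\lambda}$.

Using (5), we obtain
$$D_i(G\Theta)\le T^2\,\mathbb E\max(1,\chi^{-3})\;\mathbb EM_i(s_i)+Cdv_ie^{-cd/\lambda}.$$
Also by (5), $M_i(s_i)\ge v_ie^{-\lambda}$. As $d/\lambda^2\to\infty$, both $\mathbb E\max(1,\chi^{-3})-1$ and $de^{\lambda-cd/\lambda}$ tend to zero, uniformly in $\lambda\ge1$. The proposition follows. ∎

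*Proof of Proposition 2.* With posterior means as the functions $f_{t,i}$, the recursion (6) would be $\tau_{t+1}^2=\Phi(\tau_t^2)$, where
$$\Phi(\tau^2)=1+\frac1{\kappa m}\sum_i\sigma_i^2M_i(\sigma_i^2/\tau^2).$$
The map $\Phi$ is nondecreasing. By hypothesis, $\Phi(\tau^2)\le1+(1-1/T)\tau^2$ for $\tau^2\ge T$. Lipschitz functions approximate each posterior mean in mean square. For any $\xi'>0$ we can therefore arrange that
$$(\tau_{t+1}^2-T)_+\le(1-1/T)(\tau_t^2-T)_++\xi'.$$
So $\tau_t^2$ eventually falls below any given number larger than $T$. Continuity of $M_i$ completes the proof. ∎

## IV. Reconstruction MSE of an Arbitrary Matrix

We now show that the errors of any matrix can be reproduced by scalar channels that meet the conditions of Section III. Both results hold for every finite $m$ and $n$.

For $\beta\in(0,1)$ and $g\sim\mathcal N(0,1)$, define
$$q(\beta)=\mathbb P(|g|>z),\qquad\text{where }\ \mathbb E[g^2;\,|g|\le z]=\beta.$$
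The function $q$ is continuous, $0<q(\beta)\le1-\beta$, and $q(\beta)\to1$ as $\beta\to0$.

**Proposition 3.** *For $\beta\in(0,1)$ and $\kappa>1/q(\beta)$ there is $b=b(\beta,\kappa)$ with the following property. Let $x$ be Bernoulli–Gaussian and let $A\in\mathbb R^{m\times n}$. Then there is a $(\kappa m,b)$-admissible allocation on*
$$\mathcal O=\{i:D_i(A)\le\beta\epsilon_iv_i\}$$
*such that $s_i\le P_i$ and $\mathbb EM_i(s_i)\le D_i(A)$ for all $i\in\mathcal O$.*

**Proposition 4.** *Let $x$ be self-decomposable with finite variance. Then each function $sM_i(s)$ is nondecreasing. Moreover, for every $A\in\mathbb R^{m\times n}$ and all $s_1,\dots,s_n\ge0$,*
$$\sum_is_i\big[M_i(s_i)-D_i(A)\big]\le m.\tag{10}$$

*Remark (Relation with state evolution).* At a fixed point of (6) with posterior means, the effective SNRs $s_i$ satisfy $\sum_is_iM_i(s_i)\le\kappa m$. Inequality (10) is a counterpart for every matrix and every decoder. With equal $s_i$ it gives $D(A)\ge\sup_{s>0}\{\sum_iM_i(s)-m/s\}$, whatever the power.

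### A. Derivation for Bernoulli–Gaussian signals

*Proof of Proposition 3.* Write $q=q(\beta)$. Choose $c\in(0,q/2)$ so small that $p=q-2c$ satisfies $(1-c)p\ge1/\kappa$.

**Step 1: effective SNRs.** For $t\ge1$, let $y_t$ be $y$ plus independent $\mathcal N(0,(t-1)I)$ noise. Put $\Sigma=\sum_jB_jv_jA_jA_j^T$, let $\Sigma_i$ be this sum without term $i$, and define
$$\Gamma_i(t)=v_iA_i^T(tI+\Sigma_i)^{-1}A_i.$$
This quantity depends only on $B_{-i}=(B_j)_{j\ne i}$. It is continuous and nonincreasing in $t$, while $t\Gamma_i(t)$ is nondecreasing and at most $v_iP_i$.

Given $B_{-i}$, the observation $y_t$ is equivalent to a scalar Gaussian channel for $x_i$ with SNR $\Gamma_i(t)/v_i$. Hence
$$D_i(A)\ge\mathbb EM_i(\Gamma_i(1)/v_i)\ge\epsilon_iv_i\,\mathbb E\frac1{1+\Gamma_i(1)}.\tag{11}$$
Bounding the information by the entropy of $B_i$ and by the capacity of this channel gives
$$I(B_i;y_t\mid B_{-i})\le\epsilon_i\,\mathbb E\min(L_i,\Gamma_i(t)).\tag{12}$$
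By the Sherman–Morrison formula,
$$\sum_i\epsilon_i\,\mathbb E\frac{\Gamma_i(t)}{1+\Gamma_i(t)}=\mathbb E\operatorname{tr}\big[\Sigma(tI+\Sigma)^{-1}\big]\le m.\tag{13}$$
Together, (11) and (13) give $\sum_{\mathcal O}\epsilon_i\le m/(1-\beta)\le\kappa m$.

**Step 2: an information budget.** Let $h$ denote differential entropy. Since $h(y_1)\le h(y_t)$,
$$I(B;y_1)-I(B;y_t)\le h(y_t\mid B)-h(y_1\mid B)=\frac12\,\mathbb E\log\frac{\det(tI+\Sigma)}{\det(I+\Sigma)}.$$
By the chain rule, the left side is
$$\sum_i\big[I(B_i;y_1\mid B_{<i})-I(B_i;y_t\mid B_{<i})\big].$$
Each term is nonnegative by data processing. By independence of the $B_j$, each is also at least $I(B_i;y)-I(B_i;y_t\mid B_{-i})$. Differentiating the log-determinant and using (13), we get
$$\sum_i\big[I(B_i;y)-I(B_i;y_t\mid B_{-i})\big]_++\frac12\sum_i\epsilon_i\,\mathbb E\int_1^t\frac{\Gamma_i(u)}{1+\Gamma_i(u)}\frac{du}u\le\frac m2\log t.\tag{14}$$

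**Step 3: accurate estimates reveal locations.** We claim that there is $L_0=L_0(\beta,c)\ge c^{-2}$ such that
$$I(B_i;y)\ge(q-c)\,\epsilon_iL_i\qquad\text{for }i\in\mathcal O_1:=\{i\in\mathcal O:L_i\ge L_0\}.\tag{15}$$

Choose $\theta>0$ with $\sqrt\beta+\theta<1$ and $q((\sqrt\beta+\theta)^2)\ge q-c/2$. Let $E$ be the event $|\mathbb E[x_i\mid y]|>\theta\sqrt{v_i}$. By Chebyshev's inequality, $\mathbb P(E)\le\epsilon_i/\theta^2$. For $i\in\mathcal O$, Minkowski's inequality gives
$$\mathbb E[g_i^2\mathbf 1_{E^c}\mid B_i=1]\le(\sqrt\beta+\theta)^2.$$
Among events of a given probability, the integral of $g_i^2$ is smallest on one of the form $\{|g_i|\le z\}$. Thus $\mathbb P(E\mid B_i=1)\ge q-c/2$. By data processing,
$$I(B_i;y)\ge\epsilon_i\operatorname{KL}(\mathbb P_{y\mid B_i=1}\,\|\,\mathbb P_y)\ge\epsilon_i\big[(q-c/2)\log(\theta^2/\epsilon_i)-\log2\big].$$
This proves (15) when $L_0$ is large.

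**Step 4: the allocation.** For $i\in\mathcal O_1$, let $t_i$ be the first $t\ge1$ at which $\Gamma_i(t)\le cL_i$. For $i\in\mathcal O\setminus\mathcal O_1$, let $t_i=1$. Define
$$\tilde\gamma_i=t_i\Gamma_i(t_i)\in[\Gamma_i(1),\,v_iP_i],$$
and let $F_i$ be its distribution function. Draw the $\gamma_i$, $i\in\mathcal O$, independently with distribution functions $[F_i-(1-p)]_+/p$. That is, keep only the top fraction $p$ of the law of $\tilde\gamma_i$. Set $s_i=\gamma_i/v_i$.

Then $s_i\le P_i$. Since $\gamma_i$ is stochastically larger than $\Gamma_i(1)$, inequality (11) gives $\mathbb EM_i(s_i)\le D_i(A)$. It remains to verify (7).

Let $i\in\mathcal O_1$ and $t\ge1$. If $\tilde\gamma_i\le cL_it$, then $t\ge t_i$, because $\tilde\gamma_i=cL_it_i$ whenever $t_i>1$. On this event $\Gamma_i(t)\le cL_i$. Hence (12) is at most $\epsilon_iL_i[1-F_i(cL_it)+c]$. With (15), this yields
$$\big[I(B_i;y)-I(B_i;y_t\mid B_{-i})\big]_+\ge p\,\epsilon_iL_i\,\mathbb P(\gamma_i\le cL_it).\tag{16}$$

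Now let $i\in\mathcal O$. For $u\ge t_i$ we have $\Gamma_i(u)\ge\tilde\gamma_i/u$. For $1\le u<t_i$ we have $\Gamma_i(u)>cL_i\ge1/c$. In both cases
$$\frac{\Gamma_i(u)}{1+\Gamma_i(u)}\ge(1-c)\frac{\tilde\gamma_i}{u+\tilde\gamma_i}.$$
Integrating,
$$\int_1^t\frac{\Gamma_i(u)}{1+\Gamma_i(u)}\frac{du}u\ge(1-c)\log\frac{t(1+\tilde\gamma_i)}{t+\tilde\gamma_i}\ge(1-c)\log\min(t,1+\tilde\gamma_i)-\log2.\tag{17}$$

The law of $\tilde\gamma_i$ is at least $p$ times the law of $\gamma_i$. Substituting (16) and (17) into (14) therefore gives
$$p\sum_{i\in\mathcal O_1}\epsilon_iL_i\,\mathbb P(\gamma_i\le cL_it)+\frac{(1-c)p}2\sum_{i\in\mathcal O}\epsilon_i\,\mathbb E\log\min(t,1+\gamma_i)\le\frac m2\log t+\kappa m.$$
Replace $t$ by $t/c$, multiply by $\kappa$, and add the bound $\sum_{\mathcal O\setminus\mathcal O_1}\epsilon_iL_i\le L_0\kappa m$. This gives (7) with $d=\kappa m$ and $b=\frac12\log(1/c)+\kappa+L_0$. ∎

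### B. Derivation for self-decomposable signals

*Proof of Proposition 4.* For a matrix $F$, with noise $w$ of the matching dimension, put
$$\mathcal I(F)=I(x;Fx+w),\qquad \mathcal R(F)=\mathbb E\|F(x-\mathbb E[x\mid Fx+w])\|^2.$$
Fix $c\in(0,1)$ and write $x=cx'+r$, where $x'$ is a copy of $x$ and is independent of $r$. Then
$$\mathcal I(F)-\mathcal I(cF)=h(Fx+w)-h(cFx'+w)=I(r;Fx+w).$$
By data processing, the right side cannot increase if rows of $F$ are deleted, or if $F$ is multiplied by a scalar in $(0,1)$. Divide by $1-c$ and let $c\to1$. By (4), the limit is $\mathcal R(F)$, so $\mathcal R$ has the same two monotonicity properties. The second of them shows that $sM_i(s)$ is nondecreasing.

Let $F_0=\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_n})$, and let $F$ consist of the rows of $A$ and of $F_0$. Let $\hat x$ be the posterior mean given all these observations. Then
$$\sum_is_iM_i(s_i)=\mathcal R(F_0)\le\mathcal R(F)=\mathbb E\|A(x-\hat x)\|^2+\sum_is_i\,\mathbb E(x_i-\hat x_i)^2.$$
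The first term is at most $m$, because $y$ itself estimates $Ax$ with error $m$. Also $\mathbb E(x_i-\hat x_i)^2\le D_i(A)$. This proves (10). ∎

## V. Near-Optimal Power Allocation

Combining the last two sections gives the main results.

**Theorem 5.** *For every $\eta\in(0,1]$ there is $C_\eta$ with the following property. Let $x$ have independent Bernoulli–Gaussian components with arbitrary $\epsilon_i$ and $v_i$. Let $A\in\mathbb R^{m\times n}$ be any matrix with $m\ge C_\eta\lambda^2$, where $\lambda$ is given by (2). Let $(\kappa,K)$ be either*
$$(1+\eta,\ C_\eta)\qquad\text{or}\qquad(C_\eta,\ 1+\eta).$$
*Then there are independent random powers $\sigma_i^2\le\|A_i\|^2$ such that the Gaussian design with any number $m'\ge\kappa m$ of rows satisfies*
$$D_i(G\Theta)\le K\,D_i(A)\qquad\text{for all }i.$$
*In particular, if $m\ge C_\eta\lambda^2$ holds with every $P_i$ in (2) replaced by $P$, then*
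$$D^G(\lceil\kappa m\rceil,P)\le K\,D^*(m,P).$$

*Proof.* For the first pair, choose $\beta$ with $1/q(\beta)<1+\eta/3$. Proposition 3 gives a $(d,b)$-admissible allocation with $d=(1+\eta/3)m$. Outside $\mathcal O$ we have $M_i(0)=\epsilon_iv_i<D_i(A)/\beta$. So $\mathbb EM_i(s_i)\le D_i(A)/\beta$ for all $i$. Since $m'\ge(1+\eta/3)d$, Proposition 1 applies with $\eta/9$ in place of $\eta$ and gives the claim.

For the second pair, take $\beta=1/(1+\eta)$ and $d=2m/q(\beta)$. Components outside $\mathcal O$ have error at most $(1+\eta)D_i(A)$. On $\mathcal O$, Proposition 1 with $\eta/3$ in place of $\eta$ gives the factor $(1+\eta/3)(1+Cd/m')^2$. This is at most $1+\eta$ once $m'/m$ exceeds a constant depending only on $\eta$.

For the last statement, sum over $i$ and fix a realization of $\Theta$ whose total error is at most the average. ∎

When $1/\epsilon_i$ and $v_iP$ are at most polynomial in $n$, the hypothesis asks only that $m$ exceed a constant times $\log^2n$. The theorem thus covers linear and sublinear sparsity together.

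**Theorem 6.** *Let $x$ have independent self-decomposable components of finite variance, let $A\in\mathbb R^{m\times n}$ be any matrix, and let $\kappa>1$. There are powers $\sigma_i^2\le\|A_i\|^2$ such that, in the block model with $\lceil\kappa mN\rceil$ rows and $N\to\infty$, AMP attains the errors*
$$\frac{\sqrt\kappa}{\sqrt\kappa-1}\,D_i(A),\qquad i\in[n].$$

*Proof.* Put $K=\sqrt\kappa/(\sqrt\kappa-1)$, so that $1-1/K=1/\sqrt\kappa$. Let $s_i$ be the smallest $s\ge0$ with $M_i(s)\le KD_i(A)$. By Proposition 4 and (3),
$$M_i(P_i/K)\le KM_i(P_i)\le KD_i(A),$$
so $Ks_i\le P_i$. If $s_i>0$, then $D_i(A)=M_i(s_i)/K$ by continuity. Therefore (10) gives
$$\sum_is_iM_i(s_i)\le\sqrt\kappa\,m=(1-1/K)\,\kappa m.$$
Since $sM_i(s)$ is nondecreasing, Proposition 2 applies with $T=K$. ∎

In Theorem 6, $n$ is arbitrary and the laws may repeat. So $A$ can be any matrix designed for a block signal of any finite length.

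*Remark (Finding the allocation).* For the total error, one does not need to know a good matrix $A$. In the setting of Theorem 6 it suffices to solve
$$\min_{s\ge0}\ \sum_iM_i(s_i)\qquad\text{s.t.}\qquad\sum_is_iM_i(s_i)\le\sqrt\kappa\,m,\quad K\sum_is_i\le P,$$
and to take $\sigma_i^2=Ks_i$. The proof shows that the minimum is at most $KD^*(m,P)$, and AMP attains it by Proposition 2. In the setting of Theorem 5, one minimizes $\sum_i\mathbb EM_i(s_i)$ over the $(d,b)$-admissible allocations with $\sum_is_i\le P$, where $d$ and $b$ are as in the proof. Both programs involve only scalar channels.

## VI. Discussion

### A. The two losses cannot both vanish

Let $x_i\sim\mathcal N(0,v)$, a law that belongs to both classes, and let $A=I_n$. Then $D_i(A)<1$. Consider any Gaussian design with $m'=\lceil\kappa n\rceil$ rows, $\kappa>1$, and $\sum_i\sigma_i^2\le n$. Let $\bar D=D(G\Theta)/n$.

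Use the notation of Section IV-A for the matrix $G\Theta$. Here (11) holds with equality, so (13) gives
$$\mathbb E\operatorname{tr}(I+\Sigma)^{-1}=m'-n+n\bar D/v.$$
Removing one column increases this trace by at most one. Hence $\mathbb E\Gamma_i(1)\le v\sigma_i^2(1+m'-n+n\bar D/v)/m'$. Jensen's inequality now gives
$$\frac1{\bar D}\le\frac1v+\frac{1+m'-n+n\bar D/v}{m'}.$$
Letting $n\to\infty$ and then $v\to\infty$ yields $\liminf\bar D\ge\kappa/(\kappa-1)$.

So every comparison of our type has $K\ge\kappa/(\kappa-1)$. In particular, $C_\eta$ in Theorem 5 must grow as $\eta\to0$. The constant of Theorem 6 exceeds this lower bound by the factor $1+1/\sqrt\kappa<2$.

### B. Arbitrary priors

For general priors there is a weaker comparison. As in [9], it loses a factor logarithmic in the SNR.

**Proposition 7.** *Let $x$ have independent components of finite variance. Let $A\in\mathbb R^{m\times n}$, and suppose that $\mathrm{SNR}=m^{-1}\sum_iP_i\operatorname{Var}(x_i)$ is positive. In the block model with $\kappa=4\log(1+\mathrm{SNR})$, AMP attains the errors $2D_i(A)$ with some powers $\sigma_i^2\le2P_i$.*

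*Proof.* Let $s_i$ be the smallest $s\ge0$ with $M_i(s)\le2D_i(A)$. By (3), $s_i\le P_i$. The chain rule and the Gaussian capacity bound, applied conditionally on $y$, give
$$I_i(s_i)\le I(x_i;y)+\tfrac12s_iD_i(A)=I(x_i;y)+\tfrac14s_iM_i(s_i)\le I(x_i;y)+\tfrac12I_i(s_i).$$
For $\alpha\le1$ it follows that
$$\sum_i\alpha s_iM_i(\alpha s_i)\le2\sum_iI_i(s_i)\le4I(x;y)\le2m\log(1+\mathrm{SNR}).$$
Apply Proposition 2 with $T=2$. ∎

The dependence on the SNR cannot be removed. An integer matrix can keep unwanted parts of the signal on a lattice, whereas a Gaussian matrix turns them into noise.

**Theorem 8.** *For every integer $K\ge1$ there are an integer $r$ and a finitely supported law with the following property. For every $m\ge1$, if $x$ has $n=rm$ i.i.d. components with this law, there is $A\in\mathbb R^{m\times n}$ such that*
$$D(G\Theta)\ge K\,D(A)$$
*for every Gaussian design with at most $Km$ rows and total power at most $K\|A\|_F^2$.*

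*Proof.* Put $R=20K$, and let $r\ge16K$ be a multiple of 8, to be chosen large in terms of $K$. Put $a=2^{r+1}R$ and $\bar\sigma^2=2Ka^24^r$. Let $Q\ge\bar\sigma^2$ be a power of two. The prior is
$$x_i=\mu B_i+Z_i,\qquad\mu=RQ+2^{-r},$$
where $B_i$ is uniform on $\{0,1\}$ and $Z_i$ is independent and uniform on $\{0,\dots,Q-1\}$.

**The matrix $A$.** Split the components into $m$ groups of size $r$, and measure each group by the row $a(1,2,\dots,2^{r-1})$. The noiseless measurement, divided by $a$, has fractional part $2^{-r}\sum_{j=0}^{r-1}2^jB_j$. Rounding therefore recovers all the $B_j$ of the group unless the noise has magnitude at least $R$. This has probability at most $R^{-2}$. The estimate $\mu\hat B_i$ gives $D(A)\le10Q^2n$. Each column has power at most $a^24^r$.

**Reduction for a Gaussian design.** By the power bound, at least $n/2$ indices have $\sigma_j\le\bar\sigma$. Split these according to whether $Q\sigma_j\ge\bar\sigma^2$, and take $n/4$ indices from the larger class. Among them, let $\mathcal N$ be the $n/8$ indices of largest power and let $\mathcal S$ be the rest. Put $\Lambda=Q\min_{j\in\mathcal N}\sigma_j$.

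If $\Lambda\ge1$, then $\sigma_j\le\sqrt\Lambda$ on $\mathcal N$. Indeed, $\Lambda\ge\bar\sigma^2$ in the first class, and $\sigma_j<1$ in the second. In this case, for $j\in\mathcal N$, let $Q_j\in[1,Q]$ be the power of two with $\Lambda\le Q_j\sigma_j<2\Lambda$. If $\Lambda<1$, let $Q_j=1$.

Reveal everything about the signal except $B_{\mathcal S}$ and the residues $Z_j'=Z_j\bmod Q_j$ for $j\in\mathcal N$. These remain independent and uniform. Subtracting the known part leaves
$$y'=G\Theta(\mu B_{\mathcal S}+Z'_{\mathcal N})+w.$$
The entries of $\Theta(\mu B_{\mathcal S}+Z'_{\mathcal N})$ are at most $2R\Lambda$. With $\Lambda_1=\max(1,\Lambda)$, the Gaussian bound on entropy gives
$$h(y'\mid G)\le m'\log\Lambda_1+\frac{m'}2\log\frac{CR^2n}{m'}\tag{18}$$
for an absolute constant $C$.

**The residues act as noise.** We claim that
$$h(y'\mid G,B_{\mathcal S})\ge m'\log(\Lambda_1/10).\tag{19}$$
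If $\Lambda<1$, the left side is $h(w)\ge0$, and the claim holds.

If $\Lambda\ge1$, let $U$ be the difference of two independent copies of $\Theta Z'_{\mathcal N}$. A density $f$ has entropy at least $-\log\int f^2$. Using this, then Jensen's inequality over $G$, we get
$$h(y'\mid G,B_{\mathcal S})\ge-\log\mathbb E\Big(1+\frac{\|U\|^2}{2m'}\Big)^{-m'/2}.$$
Choose $m'$ disjoint pairs of indices in $\mathcal N$, and let $U^{(k)}$ be the restriction of $U$ to pair $k$. By the arithmetic–geometric mean inequality and independence, the expectation is at most $\prod_k\mathbb E(1+\|U^{(k)}\|^2/2)^{-1/2}$.

Counting lattice points gives $\mathbb P(|U_j|\le z)\le(2z+\sqrt\Lambda)/\Lambda$. So $\mathbb P(\|U^{(k)}\|\le z)\le8z^2/\Lambda^2+2/\Lambda$. Each factor of the product is therefore at most
$$\int_0^1\mathbb P\big(\|U^{(k)}\|\le\sqrt2/u\big)\,du\le\frac2\Lambda+\int_0^\infty\min\Big(1,\frac{16}{u^2\Lambda^2}\Big)du=\frac{10}\Lambda.$$
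This proves (19).

**The error.** By (18) and (19),
$$I(B_{\mathcal S};y'\mid G)\le\frac{m'}2\log\frac{100CR^2n}{m'}.$$
Since $m'/n\le K/r$, the right side is at most $|\mathcal S|/10$ when $r$ is large in terms of $K$. By Pinsker's inequality, the minimum MSE of $B_i$ is at least $\frac14-\frac12I(B_i;y'\mid G)$. The $B_i$ are independent, so these errors sum to at least $|\mathcal S|/5$ over $\mathcal S$. As $Z_i$ was revealed for $i\in\mathcal S$,
$$D(G\Theta)\ge\frac{\mu^2n}{40}\ge10K^2Q^2n\ge K\,D(A).\qquad∎$$

## VII. Conclusion

For independent Bernoulli–Gaussian components and at least polylogarithmically many rows, a Gaussian matrix with power allocation matches every matrix of the same power. Either the number of rows or the MSE can be matched to within $1+\eta$, at the price of a factor in the other that depends only on $\eta$. For independent self-decomposable components of finite variance, AMP achieves such a comparison in the block limit, with a constant that is optimal to within a factor of two. Lattice priors show that no comparison of this kind holds in general. It remains open whether an efficient decoder can attain the guarantee of Theorem 5, and whether that theorem extends to all unimodal priors.
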